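# Markov Completion of a Subsampled Gaussian Field and Multiresolution Modeling in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subsampling a Markov random field usually destroys its locality. We ask how many variables must be kept at each retained site in order to recover it. We consider scalar stationary Gauss-Markov fields on $\mathbb Z^d$ with a strictly positive precision symbol $P$. The auxiliary variables are finite linear filters of the field plus an independent Gaussian noise, which may be correlated over a finite range. For a subsampling factor $L$, let $\mu_L$ be the largest number of complex zeros of $P$ that are aliases of one another. We prove that $\mu_L+c_d$ variables per site always suffice, where $c_d$ depends only on $d$. If the graph of the field is connected and $P$ is irreducible over $\mathbb C$, then $\mu_L$ variables are necessary. The least number is then of order $L^\delta$, where $\delta$ is the largest dimension of a torus coset on which $P$ vanishes. For the isotropic nearest-neighbor field with $d\ge2$ one has $\delta=\lfloor (d-1)/2\rfloor$, whereas keeping the faces of the blocks gives the exponent $d-1$. This saving is necessarily paid for by a longer interaction range.

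**Key-words:** Gauss-Markov random fields, subsampling, auxiliary variables, renormalization group, pyramids, Hermitian forms, torus cosets

## 1 Introduction

Markov random fields are useful in image analysis and lattice physics because they are specified by local interactions. Multiresolution methods require a description of the same field on coarser lattices, and this description is seldom local. Lakshmanan and Derin [12] showed that Gauss-Markov fields generally lose their locality under subsampling and block averaging. Pérez and Heitz [17] traced the loss to a single mechanism. The restriction of a Markov field is Markovian once all the neighbors of each connected set of discarded sites have been joined, and under suitable conditions no smaller graph will do. They applied this analysis to pyramids and to the stochastic transformations of Gidas [9].

One response is to approximate. Krishnamachari and Chellappa [11] fit Markov models to the coarse fields, and Choi, Chandrasekaran and Willsky [4] learn sparse multiresolution models. Bell and Wilson [1] and Bietenholz [2] tune the noise of a block-spin transformation, which gives a finite range in dimension one and exponential decay in higher dimensions. Blocking kernels have also been optimized numerically [10].

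Another response is to keep separating sets of sites, as in the exact tree representations of Luettgen, Karl, Willsky and Tenney [15]. By [17, Theorem 2], a nearest-neighbor field on $\mathbb Z^d$ remains local if one retains every site having a coordinate divisible by $L$. This costs about $dL^{d-1}$ variables per block of side $L$.

The coupling construction of [17, §4.3] suggests a third course. We keep the subsampled field and attach to its sites some auxiliary variables, computed locally from the discarded ones. *How many variables per site does it take to make the coarse field exactly Markovian?*

We study this question for stationary Gauss-Markov fields with a strictly positive symbol $P$, and for linear Gaussian auxiliary variables. Their noise may be correlated over a finite range, whereas in [17, §4.4] it is independent from site to site. Our lower bounds cover both kinds of noise, and our construction uses the correlated kind. Let $m_L$ be the least number of variables, the subsampled value included, and let

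$$\mu_L=\max_{w\in(\mathbb C^*)^d}\ \#\{z\in(\mathbb C^*)^d:\ P(z)=0,\ z_i^L=w_i\text{ for all }i\}. \tag{1}$$

The results are the following.

- For every $P$, $m_L\le\mu_L+c_d$ with $c_d=(4d+3)4^d$.
- If the graph is connected and $P$ is irreducible over $\mathbb C$, then $m_L\ge\mu_L$. Moreover $m_L$ is of order $L^\delta$, where $\delta\le d-2$ is the largest dimension of a torus coset in $\{P=0\}$.
- For nearest-neighbor fields with nonzero couplings and $d\ge 2$, the exponent is $\lfloor(d-1)/2\rfloor$ when the couplings are equal, and $\lfloor(d-1)/3\rfloor$ when their absolute values are distinct. In dimension three, $m_L$ thus grows linearly in the first case and stays bounded in the second.
- For every $P$, the construction can be iterated to give a pyramid whose levels are all Markovian.

Under the two conditions of the second item, $m$ variables and an interaction range $r$ must satisfy $mr\ge L^{d-1}$. Keeping the block faces is therefore optimal, up to a constant factor, when the range is bounded.

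The main step is algebraic. We show that a positive matrix of Laurent polynomials can be replaced by a small one with the same linking form. In one variable, the least size of a Hermitian matrix presenting a linking form was studied for knots by Borodzik and Friedl [3]. Our proof in several variables is an induction on dimension, in the spirit of Forster's bound on numbers of generators [8] and of Mahé's bounds on sums of squares [16].

Section 2 gives the definitions. Section 3 contains the construction and the lower bound. Section 4 treats the growth of $m_L$, nearest-neighbor fields and pyramids, and Section 5 lists what remains open. The algebraic theorem is proved in Appendices A and B.

## 2 Gauss-Markov Random Fields and Local Transformations

### 2.1 Laurent Matrices

Let $d\ge1$ and $R=\mathbb R[w_1^{\pm1},\dots,w_d^{\pm1}]$. Elements of $R$ are functions on $\mathbb G=(\mathbb C^*)^d$, which contains the unit torus $\mathbb T=\{w:|w_1|=\dots=|w_d|=1\}$. We put $\bar f(w)=f(w^{-1})$ and call $f$ *symmetric* if $\bar f=f$.

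For a matrix $M$ we put $M^*=\bar M^T$. On $\mathbb T$ this is the conjugate transpose. A matrix $B$ over $R$ is *Hermitian* if $B^*=B$, and *positive* if in addition $B(w)$ is positive definite for every $w\in\mathbb T$. For $B$ of size $n$, define

$$\nu(B)=\max_{w\in\mathbb G}\dim\ker B(w),\qquad \rho(B)=\min_{w\in\mathbb G}\operatorname{rank}B(w)=n-\nu(B).$$

### 2.2 Fields and Transformations

All fields are real, centered, stationary and Gaussian, with site set $\mathbb Z^d$. A field $X$ with $n$ components is described by its spectral density $\Sigma(w)=\sum_k\mathbb E[X_0X_k^T]w^k$. A matrix $H=\sum_kH_kw^k$ acts as the filter $(HX)_j=\sum_kH_kX_{j+k}$, and $HX$ has density $H\Sigma H^*$.

**Definition 1** *A field is Gauss-Markov if its density is $B^{-1}$ for a positive matrix $B$ over $R$, called its precision. Its range is the least $r$ such that all exponents in $B$ lie in $[-r,r]^d$. A field is finitely dependent if its density is a matrix over $R$, possibly singular.*

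This is the stationary form of the Gaussian model of [17, §4.5]. Two distinct sites are neighbors when the corresponding coefficient of $B$ is nonzero.

**Definition 2** *A field $Y$ is a local transform of $X$ if $Y=HX+\xi$, where $H$ is a matrix over $R$ and $\xi$ is finitely dependent and independent of $X$. The transform is reversible if $X$ is in turn a local transform of $Y$.*

In the reversible case, an exact sample of $X$ is obtained from a sample of $Y$ by a finite filter and a finitely dependent noise.

Our constructions are identities between Laurent matrices. Evaluated at roots of unity, they also hold on finite periodic lattices, with filters that do not depend on the size of the lattice.

### 2.3 Blocks and Completions

Let $X$ be a scalar Gauss-Markov field. Its precision $P(z)=\sum_sp_sz^s$ will be called its *symbol*. Grouping the sites into blocks of side $L$ gives a Gauss-Markov field with $L^d$ components,

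$$X^{[L]}_k=(X_{Lk+a})_{a\in\{0,\dots,L-1\}^d}.$$

Its first component, $a=0$, is the subsampled field. We denote its precision by $B_L$ and write $z^L=(z_1^L,\dots,z_d^L)$.

**Proposition 1** *For every $w\in\mathbb G$, the matrix $B_L(w)$ is diagonalizable, with eigenvalues $P(z)$ for $z^L=w$. Hence $\nu(B_L)=\mu_L$.*

**Proof.** The filter $P$ multiplies the sequence $s\mapsto z^s$ by $P(z)$. In blocks, this says that $(z^a)_a$ is an eigenvector of $B_L(z^L)$ with eigenvalue $P(z)$. The $L^d$ vectors with $z^L=w$ are the columns of a tensor product of invertible Vandermonde matrices. ■

**Definition 3** *A Markov completion of the subsampled field is a Gauss-Markov field which is a local transform of $X^{[L]}$ and whose first component is $(X_{Lk})_k$. The least number of components of a Markov completion is denoted by $m_L$.*

Since $X^{[L]}$ is itself a completion, $m_L\le L^d$.

## 3 Completion of a Restricted Field

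### 3.1 Equivalent Precision Matrices

Finitely dependent noise changes a density by a matrix over $R$. We therefore consider densities modulo $R$, through the classical notion of a linking form.

**Definition 4** *Let $B$ be a Hermitian matrix of size $n$ with $\det B\ne0$. Its linking form is the module $\operatorname{coker}B=R^n/BR^n$, together with the pairing $(u,v)\mapsto u^*B^{-1}v$ with values in the rational functions modulo $R$. Two such matrices, possibly of different sizes, are equivalent if some isomorphism of their cokernels preserves the pairings.*

Equivalent matrices have the same $\nu$, because $\dim\ker B(w)$ is the dimension of the fiber of $\operatorname{coker}B$ at $w$. In particular, no matrix equivalent to $B$ has size less than $\nu(B)$. The following theorem shows that this is the only obstruction, up to a constant.

**Theorem 1** *Let $\rho_d=(4d+2)4^d+3d$. Every positive matrix $B$ of size $n$ over $R$ is equivalent to a positive matrix of size at most $\min\{n,\ \nu(B)+\rho_d-1\}$.*

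The proof is given in Appendix B.

### 3.2 Construction of the Completion

**Theorem 2** *Let $X$ be a Gauss-Markov field with any number of components and with precision $B$. There is a reversible local transform $Y$ of $X$ which is Gauss-Markov, has the same first component as $X$, and has at most $\nu(B)+c_d$ components, where $c_d=(4d+3)4^d$.*

*In particular, $m_L\le\mu_L+c_d$ for every scalar Gauss-Markov field and every $L$.*

**Proof.** If $X$ has one component, take $Y=X$. Otherwise separate the first component from the others:

$$X=(X^{(1)},X^{(2)}),\qquad B=\begin{pmatrix}b_0&b^*\\ b&D\end{pmatrix}.$$

The matrix $D$ is positive. Deleting a row and a column lowers the rank by at most two, so $\nu(D)\le\nu(B)+1$. By Theorem 1, $D$ is equivalent to a positive matrix $W$, no larger than $D$, of size $k\le\nu(B)+\rho_d$. Since $3d+1\le4^d$, we have $k+1\le\nu(B)+c_d$.

*Three polynomial matrices.* Let $H^*$ be any matrix over $R$ lifting the isomorphism $\operatorname{coker}W\to\operatorname{coker}D$, and put

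$$J=D^{-1}H^*W,\qquad N=W^{-1}-HD^{-1}H^*,\qquad \Gamma=D^{-1}-JW^{-1}J^*. \tag{2}$$

The entries of $J$ lie in $R$ because $H^*$ maps the image of $W$ into that of $D$. Those of $N$ lie in $R$ because the pairings are preserved. By surjectivity, $1=H^*G_1+DG_2$ for some matrices $G_1,G_2$ over $R$. From (2) we get $\Gamma H^*=JN$ and $\Gamma D=1-JH$. Hence

$$\Gamma=JNG_1+(1-JH)G_2$$

also has its entries in $R$.

*Positivity of the noise.* We may replace $H$ by $H+GD$ for any matrix $G$ over $R$, since this gives another lift. Fix $0<\theta<1$ and define on $\mathbb T$

$$H_0=\theta\,W^{-1/2}\,[\,1_k\ \ 0\,]\,D^{1/2}.$$

Then $H_0D^{-1}H_0^*=\theta^2W^{-1}$. The function $(H_0-H)D^{-1}$ is continuous and has real Fourier coefficients, so it is a uniform limit of matrices $G$ over $R$. We can thus take $H$ as close to $H_0$ as we wish. Then $N$ is close to $(1-\theta^2)W^{-1}$, and is positive.

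*The coarse field.* Let $\xi$ be independent of $X$, with density $N$, and put

$$Y=(Y^{(1)},Y^{(2)})=(X^{(1)},\ HX^{(2)}+\xi).$$

The field $X^{(1)}$ has density $1/s$, where $s=b_0-b^*D^{-1}b$. The field $\eta=X^{(2)}+D^{-1}bX^{(1)}$ is independent of $X^{(1)}$ and has density $D^{-1}$. By (2), the field

$$\eta'=H\eta+\xi=Y^{(2)}+W^{-1}J^*b\,Y^{(1)}$$

has density $W^{-1}$, and it is independent of $X^{(1)}$. The inverse of the density of $Y$ is therefore

$$Q=\begin{pmatrix}1&b^*JW^{-1}\\0&1\end{pmatrix}\begin{pmatrix}s&0\\0&W\end{pmatrix}\begin{pmatrix}1&0\\W^{-1}J^*b&1\end{pmatrix}=\begin{pmatrix}b_0-b^*\Gamma b&b^*J\\J^*b&W\end{pmatrix}. \tag{3}$$

This is a positive matrix over $R$, so $Y$ is Gauss-Markov.

*Reversibility.* The cross-spectrum of $\eta$ and $\eta'$ is $D^{-1}H^*=JW^{-1}$. Hence $\zeta=\eta-J\eta'$ has density $\Gamma$ and is independent of $(X^{(1)},\eta')$, and so of $Y$. Substituting the definitions of $\eta$ and $\eta'$ gives

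$$X^{(2)}=JY^{(2)}-\Gamma b\,Y^{(1)}+\zeta .$$

Thus $X$ is a local transform of $Y$. The last assertion of the theorem follows by applying the first to $X^{[L]}$ and using Proposition 1. ■

By taking $\theta$ close to $1$, the noise $\xi$ can be made arbitrarily weak compared with the filtered signal $HX^{(2)}$.

### 3.3 Conditions of Minimality

We first show that a local transform cannot increase $\nu$.

**Proposition 2** *Let $X$ and $Y$ be Gauss-Markov fields with precisions $B$ and $Q$. If $Y$ is a local transform of $X$, then $\nu(Q)\le\nu(B)$.*

**Proof.** Let $n$ and $m$ be the sizes of $B$ and $Q$. There are matrices $H,N$ over $R$ such that

$$Q^{-1}=HB^{-1}H^*+N \tag{4}$$

on $\mathbb T$, and hence as rational functions. Fix $w\in\mathbb G$. Restrict all matrices to a complex line $w+tu$ on which neither $\det B$ nor $\det Q$ vanishes identically, and let $O=\mathbb C[[t]]$.

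By Nakayama's lemma, the least number of generators of $M_B=B^{-1}O^n/O^n$ is $\dim\ker B(w)$. The same holds for $M_Q$ and $Q$. The matrix $H$ maps $M_B$ into $\mathbb C((t))^m/O^m$, and by (4) the image contains $M_Q$. Over a principal ideal domain, passing to a quotient or to a submodule does not increase the number of generators. Hence $\dim\ker Q(w)\le\dim\ker B(w)$. ■

Exchanging the roles of the two fields, we see that any Gauss-Markov field of which $X^{[L]}$ is a local transform has at least $\mu_L$ components. Among reversible completions, Theorem 2 is therefore sharp up to $c_d$ for every symbol.

Reversibility turns out to be automatic under two conditions on the scalar field $X$:

- (C1) its graph is connected, that is, the exponents of $P$ generate $\mathbb Z^d$;
- (C2) $P$ is irreducible in $\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]$.

**Theorem 3** *Assume (C1) and (C2). Let $Y$ be a Gauss-Markov local transform of $X^{[L]}$, with $m$ components and range $r$. If $Y$ is not finitely dependent, then it is reversible, and*

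$$m\ge\mu_L,\qquad mr\ge L^{d-1}.$$

*This applies to every Markov completion. Consequently*

$$\mu_L\le m_L\le\mu_L+c_d .$$

**Proof.** Let $\Delta=\det B_L$. By Proposition 1,

$$\Delta(z^L)=\prod_{\omega^L=1}P(\omega z). \tag{5}$$

The factors are irreducible and pairwise non-associate. Indeed, suppose $P(\omega z)=\lambda z^kP(z)$. Comparing supports gives $k=0$, and $p_0>0$ gives $\lambda=1$. Then $\omega^s=1$ for every exponent $s$ of $P$, and $\omega=1$ by (C1).

If $f$ is a nonunit divisor of $\Delta$ in $R$, then $f(z^L)$ is divisible by one factor of (5). Being invariant under $z\mapsto\omega z$, it is divisible by all of them. Hence $\Delta$ is irreducible in $R$.

Let $Q$ be the precision of $Y$, and write (4) with $B=B_L$. The Schur complement formulas, applied to

$$M=\begin{pmatrix}B&H^*\\H&-N\end{pmatrix},$$

give

$$\det M\cdot\det Q=\pm\Delta,\qquad M^{-1}=\begin{pmatrix}\Gamma&J\\J^*&-Q\end{pmatrix},$$

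where now $J=B^{-1}H^*Q$ and $\Gamma=B^{-1}-JQ^{-1}J^*$.

Since $Y$ is not finitely dependent, $\det Q$ is not a unit. So $\det M$ is a unit, and $J$ and $\Gamma$ are matrices over $R$. The field $X^{[L]}-JY$ is uncorrelated with $Y$ and has density $\Gamma$. Thus $Y$ is reversible, and Proposition 2 gives $\mu_L\le\nu(Q)\le m$.

By (C1), the highest and lowest exponents of $z_1$ in $P$ differ by at least $2$. By (5), those of $w_1$ in $\Delta$ differ by at least $2L^{d-1}$. In $\det Q$ they differ by at most $2mr$. As $\det Q$ is a unit times $\Delta$, we obtain $mr\ge L^{d-1}$.

Finally, the density of the subsampled field at $w=z^L$ is $L^{-d}\sum_{\omega^L=1}1/P(\omega z)$. Exactly one term has a pole along $\{P=0\}$, so the sum is not a Laurent polynomial. A completion is therefore never finitely dependent. ■

Condition (C2) cannot be dropped. For the separable symbol $\prod_i(1-az_i)(1-a/z_i)$ with $0<a<1$, the subsampled field is of the same type. Then $m_L=1$, although $\mu_L\ge L^{d-1}$.

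## 4 Consequences and Applications

### 4.1 Growth with the Subsampling Factor

A *torus coset* of dimension $k\ge0$ is a set $\gamma T$, where $\gamma\in\mathbb G$ and $T$ is an algebraic subgroup of $\mathbb G$ isomorphic to $(\mathbb C^*)^k$. For a nonconstant symbol $P$, let $\delta$ be the largest dimension of a torus coset on which $P$ vanishes.

We use a theorem of Evertse [7]. For nonzero complex numbers $\alpha_1,\dots,\alpha_n$, the equation $\sum_i\alpha_i\zeta_i=1$ has at most $(n+1)^{3(n+1)^2}$ solutions in roots of unity for which no nonempty subsum vanishes. The reduction to such equations is the standard one (see Laurent [14]).

**Theorem 4** *Let $P$ be a nonconstant symbol. There is a constant $C$, depending only on the set of exponents of $P$, such that $L^\delta\le\mu_L\le CL^\delta$ for all $L$. Under (C1) and (C2), we have $\delta\le d-2$ and*

$$L^\delta\le m_L\le CL^\delta+c_d .$$

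**Proof.** A subtorus $T$ of dimension $\delta$ has $L^\delta$ elements with $\omega^L=1$. If $P$ vanishes on $\gamma T$, the points $\gamma\omega$ give $\mu_L\ge L^\delta$.

For the upper bound, fix $z\in\mathbb G$ and consider the solutions of

$$\sum_s(p_sz^s)\,\omega^s=0,\qquad \omega^L=1 .$$

For each solution, choose a partition $\pi$ of the exponents of $P$ into minimal vanishing subsums. Divide each subsum by one of its terms and apply Evertse's theorem. For a given $\pi$, the family of ratios $\omega^{s-s'}$, with $s,s'$ in a common part, takes a number of values bounded independently of $z$, of $L$ and of the coefficients.

Two solutions with the same $\pi$ and the same ratios differ by an element of

$$G_\pi=\{u\in\mathbb G:\ u^s=u^{s'}\text{ whenever }s,s'\text{ lie in a common part}\}.$$

If $\omega$ is a solution with partition $\pi$, then $P$ vanishes on $z\omega G_\pi$, so $\dim G_\pi\le\delta$. The group $G_\pi$ then has at most $h_\pi L^\delta$ elements with $u^L=1$, where $h_\pi$ is its number of connected components. Summing over the finitely many partitions gives the bound.

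A torus coset of dimension $d-1$ is the zero set of an irreducible binomial. If $P$ vanished on it, (C2) would make $P$ a binomial. But a nonconstant symbol has at least three terms, so $\delta\le d-2$. The bounds on $m_L$ follow from Theorem 3. ■

### 4.2 First-Order Neighborhood Systems

Let $d\ge2$ and

$$P(z)=a_0-\sum_{i=1}^da_i(z_i+z_i^{-1}),\qquad a_i\ne0,\qquad a_0>2\sum_{i=1}^d|a_i| . \tag{6}$$

Call a subset of $\{1,\dots,d\}$ *balanced* if it has three elements, or if it is a pair $\{i,j\}$ with $|a_i|=|a_j|$.

**Corollary 1** *For the field (6), $m_L$ is of order $L^\delta$, where $\delta$ is the largest number of disjoint balanced sets whose union is not all of $\{1,\dots,d\}$. In particular:*

- *$\delta=\lfloor(d-1)/2\rfloor$ if $|a_1|=\dots=|a_d|$;*
- *$\delta=\lfloor(d-1)/3\rfloor$ if $|a_1|,\dots,|a_d|$ are distinct;*
- *for $d=3$, $m_L$ is bounded if $|a_1|,|a_2|,|a_3|$ are distinct, and is of order $L$ otherwise.*

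**Proof.** Condition (C1) is clear. For (C2), write $-z_1P/a_1=z_1^2-uz_1+1$, where $u$ is a Laurent polynomial in $z_2,\dots,z_d$. A nontrivial factorization would give $u=\theta+\theta^{-1}$ with $\theta$ a unit, that is, a multiple of a monomial. This is impossible, since $u$ has at least three terms.

It remains to compute $\delta$. On a coset $\gamma T$ we have $z_i=\gamma_i\chi_i$, where the characters $\chi_i$ generate the character group of $T$. Let $I_0$ be the set of indices with $\chi_i$ trivial. Group the other indices into classes according to the pair $\{\chi_i,\chi_i^{-1}\}$. Since $P$ is invariant under $z_i\mapsto1/z_i$, we may assume that $\chi_i$ is constant on each class. By linear independence of characters, $P$ vanishes on $\gamma T$ if and only if

$$\sum_{i\in I_0}a_i(\gamma_i+\gamma_i^{-1})=a_0,\qquad \sum_{i\in I}a_i\gamma_i=\sum_{i\in I}a_i\gamma_i^{-1}=0\quad\text{for each class }I .$$

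The first equation is solvable exactly when $I_0\neq\emptyset$. The equations of a class have no solution if $|I|=1$. For $I=\{i,j\}$ they are solvable exactly when $a_i^2=a_j^2$. For $I=\{i,j,k\}$ they are always solvable: take $(a_i\gamma_i,a_j\gamma_j,a_k\gamma_k)=(1,t,-1-t)$, where

$$(a_i^2t+a_j^2)(1+t)=a_k^2t .$$

Neither $0$ nor $-1$ is a root of this quadratic equation.

Every class therefore contains a balanced set, and $\dim T$ is at most the number of classes. Conversely, any family of disjoint balanced sets that misses an index is realized by giving an independent character to each set. Theorem 4 concludes the proof. ■

The upper bound extends to the massless case $a_i>0$, $a_0=2\sum_{i\ge1} a_i$, with $L\ge2$. There the only null vectors of $B_L$ on $\mathbb T$ are the constant vectors at $w=(1,\dots,1)$, so the block $D$ is still positive. Nothing more is needed to construct $H$, $N$ and $Q$, or to bound $\mu_L$. On a periodic lattice, (3) shows that the transformation carries the improper Gaussian density with matrix $B_L$ to a multiple of the one with matrix $Q$.

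### 4.3 Pyramids

In [17, §4.2], the levels of a Markov field on a pyramid are found to be nonlocal in general. With transitions in the sense of Definition 2, all levels can be local.

**Corollary 2** *Let $X$ be a scalar Gauss-Markov field. There are Gauss-Markov fields $Y^0=X,Y^1,Y^2,\dots$ such that, for every $j\ge1$:*

- *$Y^j$ has at most $\mu_{2^j}+c_d$ components, and the first is $(X_{2^jk})_k$;*
- *$Y^j$ is a reversible local transform of $Y^{j-1}$ grouped into blocks of side $2$.*

**Proof.** Suppose that $Y^{j-1}$ has been constructed and is a local transform of $X^{[2^{j-1}]}$. Grouped into blocks of side $2$, it is a Gauss-Markov local transform of $X^{[2^j]}$. By Proposition 2, its precision satisfies $\nu\le\mu_{2^j}$. Apply Theorem 2 to it, with a noise independent of all previous fields. The result $Y^j$ has the stated properties and is a local transform of $X^{[2^j]}$. ■

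When $\delta=0$, the number of variables per site is bounded over the whole pyramid. This holds for every planar field satisfying (C1) and (C2), whatever its neighborhood system. It also holds for the three-dimensional fields (6) with distinct $|a_1|,|a_2|,|a_3|$.

## 5 Conclusion

The locality that a stationary Gauss-Markov field loses under subsampling can be restored by auxiliary variables. Under (C1) and (C2), the least number of variables per site equals the aliasing multiplicity $\mu_L$, up to a constant depending only on the dimension. Its growth is governed by the torus cosets in the complex zero set of the symbol. It is thus not determined by the graph alone: two fields on the same cubic lattice may need a bounded and a linear number of variables.

Several questions remain open. Our proof gives no upper bound on the range of the completion, so we do not know whether $mr\ge L^{d-1}$ is close to sharp when $m$ is close to $\mu_L$. We do not know whether the same counts can be reached with noise that is independent from site to site, or with no noise. Finally, we have made no attempt to optimize $c_d$.

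## A Hermitian Equations over Laurent Rings

Put $\kappa=4^d$. In a ring with involution, a *norm* is an element $x\bar x$. We use three known results.

- (Dritschel [5]) Every positive element of $R$ is a sum of norms. The theorem is stated with complex coefficients; separating their real and imaginary parts gives the real form.
- (Tsen-Lang, see [13, Ch. XI]) Over a field of transcendence degree at most $d$ over $\mathbb C$, every quadratic form in more than $2^d$ variables has a nontrivial zero.
- (Pfister, see [13, Ch. XI]) In a field of transcendence degree at most $d$ over $\mathbb R$, every sum of squares is a sum of $2^d$ squares.

The first lemma is a crude form of the bounds of Elman and Lam [6].

**Lemma 1** *Let $S$ be a finite product of fields of transcendence degree at most $d$ over $\mathbb R$, with an $\mathbb R$-linear involution.*

*(i) If $a_1,\dots,a_\kappa\in S$ are invertible sums of norms, then $\sum_ia_ix_i\bar x_i=1$ has a solution in $S^\kappa$.*

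*(ii) If $-1$ is a sum of norms and $M$ is a Hermitian matrix of size $\kappa+1$ over $S$, then $\alpha^*M\alpha=0$ for some vector $\alpha$ which is nonzero in every factor of $S$.*

**Proof.** The involution permutes the factors, and we treat each orbit separately.

Consider first two exchanged factors. In (i), let $x_1$ be $a_1^{-1}$ in the first factor and $1$ in the second, and let the other $x_i$ vanish. In (ii), choose any nonzero vector in the second factor. The condition is then one linear equation on the vector in the first factor, and it has a nonzero solution.

Consider next a stable factor $K$, with fixed field $K_0$.

(i) Let $q=\sum a_ix_i^2$, a quadratic form over $K_0$. If $q$ is isotropic, it represents $1$. Assume that it is anisotropic. By the Tsen-Lang theorem, $-1$ is then not a square in $K_0$.

Any subform of dimension greater than $2^d$ has a nontrivial zero $u+\sqrt{-1}\,v$ with $u,v$ defined over $K_0$. The vectors $u,v$ are orthogonal and $q(u)=q(v)\ne0$. Splitting off such pairs repeatedly gives

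$$q\cong q_1\perp q_1\perp q',\qquad \dim q'\le2^d .$$

In particular $\dim q_1+2^d\ge(\dim q+2^d)/2$. Apply the same argument to $q_1$, and so on. After $d$ steps, $q$ contains $2^d$ orthogonal copies of a form of dimension at least $(4^d+2^d)/2^d-2^d=1$. Hence there are orthogonal vectors $e_1,\dots,e_{2^d}\in K_0^\kappa$ with a common value $q(e_j)=b\ne0$.

The element $b$ is a sum of norms, and so is $1/b=b\cdot b^{-2}$. Norms are the elements $u^2-\beta v^2$ with $u,v\in K_0$, where $K=K_0(\sqrt\beta)$, and $\beta=0$ if $K=K_0$. Applying Pfister's theorem separately to the sums of the $u^2$ and of the $v^2$, we obtain $1/b=\sum_{j\le2^d}t_j\bar t_j$. Then $x=\sum_jt_je_j$ is a solution.

(ii) If $M$ is singular, take $\alpha$ in its kernel. Otherwise diagonalize $M$, with nonzero entries $a_0,\dots,a_\kappa\in K_0$. Every $a\in K_0$ is a sum of norms, because $4a=(a+1)^2-(a-1)^2$. Apply (i) to the elements $-a_i/a_0$ and take $\alpha=(1,x_1,\dots,x_\kappa)$. ■

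Let $R'$ be the ring of fractions $f/e$, with $f,e\in R$ and $e$ positive. In $R$ or $R'$, an ideal $\mathfrak a$ is *symmetric* if $\bar{\mathfrak a}=\mathfrak a$. We write $\dim\mathfrak a$ for the Krull dimension of the quotient, with the value $-1$ for the unit ideal.

Let $\mathfrak a$ be proper, radical and symmetric. Call $g$ *regular* if it lies in no minimal prime of $\mathfrak a$. Then $g\bar g$ is also regular, and $\dim(\mathfrak a+(g))<\dim\mathfrak a$. Inverting the regular elements embeds the quotient by $\mathfrak a$ in a ring $S_{\mathfrak a}$ to which Lemma 1 applies. Denominators in $S_{\mathfrak a}$ can always be taken symmetric.

**Lemma 2** *Let $a_1,\dots,a_{(d+1)\kappa}\in R$ be positive, and let $q(x)=\sum_ia_ix_i\bar x_i$. There are a vector $x$ over $R$ and a positive $e\in R$ such that $q(x)=e^2$.*

**Proof.** We prove the following claim by induction on $j=-1,\dots,d$. If $\mathfrak a\subset R'$ is symmetric and $\dim\mathfrak a\le j$, then $q(x)\equiv1\pmod{\mathfrak a}$ for some $x$ over $R'$ supported on the first $(j+1)\kappa$ coordinates. The lemma follows by taking $\mathfrak a=0$ and clearing denominators.

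The claim is trivial for the unit ideal. We may also assume that $\mathfrak a$ is radical. Indeed, if $q(x)=1+\epsilon$ with $\epsilon$ nilpotent modulo $\mathfrak a$, it suffices to multiply $x$ by a truncation of the binomial series of $(1+\epsilon)^{-1/2}$.

The $a_i$ are invertible in $R'$ and are sums of norms. Lemma 1(i) gives, after clearing denominators, a vector $x$ supported on the coordinates $j\kappa+1,\dots,(j+1)\kappa$ and a symmetric regular $g$ such that

$$q(x)\equiv g^2\pmod{\mathfrak a}.$$

The induction hypothesis for $\mathfrak a+(g)$ gives $y$, supported on the first $j\kappa$ coordinates, and $t\in R'$ such that

$$q(y)\equiv1+tg\pmod{\mathfrak a}.$$

Replacing $t$ by $(t+\bar t)/2$, we may assume that $t$ is symmetric. Then

$$q(2y+tx)\equiv4+4tg+t^2g^2=(2+tg)^2\equiv(1+q(y))^2\pmod{\mathfrak a}.$$

The symmetric element $1+q(y)$ is at least $1$ on $\mathbb T$, so it is invertible in $R'$. Dividing $2y+tx$ by it proves the claim. ■

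The next lemma is a general position argument.

**Lemma 3** *Let $B$ be a Hermitian matrix of size $n$ over $R$, with $\rho(B)\ge k+d$. There are a real $n\times k$ matrix $E$ and matrices $U,\Pi$ over $R$, of sizes $n\times k$ and $n\times n$, such that*

$$E^*BU=1_k,\qquad E^*B\Pi=0,\qquad \rho(\Pi^*B\Pi)\ge\rho(B)-2k .$$

**Proof.** For fixed $w\in\mathbb G$, the complex matrices $E$ with $\operatorname{rank}E^TB(w)<k$ form a variety of codimension $\operatorname{rank}B(w)-k+1\ge d+1$. Since $\dim\mathbb G=d$, the union of these varieties lies in a proper subvariety of $\mathbb C^{n\times k}$. Choose a real $E$ outside it.

The maximal minors of $E^*B$ have no common zero in $\mathbb G$, so they generate $R$ by the Nullstellensatz. Hence $E^*B$ has a right inverse $U$. Put $\Pi=1-UE^*B$. Then $E^*B\Pi=0$, and both $\Pi$ and $\Pi^*$ have rank at least $n-k$ everywhere. This gives the last inequality. ■

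For an ideal $\mathfrak a\subset R$, let $V(\mathfrak a)$ be its zero set in $\mathbb G$.

**Lemma 4** *Let $j\ge-1$, and let $\mathfrak a\subset R$ be a symmetric ideal which contains a positive element and satisfies $\dim\mathfrak a\le j$. Let*

$$\Phi(y)=y^*By+\ell^*y+y^*\ell+b,$$

*where $\ell\in R^n$, $b\in R$ is symmetric, and $B$ is Hermitian of size $n$ with $\rho(B)\ge2(j+1)(\kappa+1)+d$. Then there is $y\in R^n$ such that $\Phi(y)\in\mathfrak a$ and the gradient $By+\ell$ vanishes nowhere on $V(\mathfrak a)$.*

**Proof.** We use induction on $j$. There is nothing to prove for the unit ideal.

We may assume that $\mathfrak a$ is radical, by Newton's method. Suppose that $y$ solves the problem for $\sqrt{\mathfrak a}$, and put $\epsilon=\Phi(y)$. The Nullstellensatz gives $u$ with $u^*(By+\ell)\equiv1\pmod{\mathfrak a}$. Then

$$\Phi(y-\epsilon u/2)\equiv\epsilon^2\,u^*Bu/4\pmod{\mathfrak a},$$

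and the gradient is unchanged on $V(\mathfrak a)$. Since $\epsilon$ is nilpotent modulo $\mathfrak a$, finitely many such steps suffice.

Let $e\in\mathfrak a$ be positive. For a small constant $\lambda>0$, the element $e-\lambda$ is a sum of norms. So $-1$ is a sum of norms modulo $\mathfrak a$.

Take $E,U,\Pi$ from Lemma 3 with $k=\kappa+1$. Apply Lemma 1(ii) to $E^*BE$ and clear denominators. We obtain $\alpha\in R^k$, nonzero modulo each minimal prime of $\mathfrak a$, such that $x_0=E\alpha$ satisfies $x_0^*Bx_0\in\mathfrak a$. Since the involution permutes the minimal primes, $\alpha^*$ is also nonzero modulo each of them.

For $\beta\in\mathbb R^k$, put $y_0=U\beta$ and

$$g_0=x_0^*(By_0+\ell)=\alpha^*\beta+x_0^*\ell .$$

The vectors $\beta$ for which $g_0$ lies in a given minimal prime form a proper, possibly empty, affine subspace of $\mathbb R^k$. We can therefore choose $\beta$ so that $g_0$ is regular. Put $x=g_0x_0$ and $g=g_0\bar g_0$. Then

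$$x^*Bx\in\mathfrak a,\qquad x^*B\Pi=0,\qquad x^*(By_0+\ell)=g .$$

Define $\Phi_1(y')=\Phi(y_0+\Pi y')$. For every symmetric $t\in R$, these relations give

$$\Phi(y_0+\Pi y'+tx)\equiv\Phi_1(y')+2tg\pmod{\mathfrak a}. \tag{7}$$

The quadratic part of $\Phi_1$ is $\Pi^*B\Pi$, and $\rho(\Pi^*B\Pi)\ge2j(\kappa+1)+d$. The induction hypothesis thus applies to $\Phi_1$ and $\mathfrak a+(g)$. It gives $y'$ and $t$ such that $\Phi_1(y')\equiv-2tg\pmod{\mathfrak a}$, and such that the gradient of $\Phi_1$ at $y'$ vanishes nowhere on $V(\mathfrak a+(g))$. As before, we may take $t$ symmetric.

By (7), $y=y_0+\Pi y'+tx$ satisfies $\Phi(y)\in\mathfrak a$. Moreover $x^*(By+\ell)\equiv g\pmod{\mathfrak a}$, and $\Pi^*(By+\ell)$ is the gradient of $\Phi_1$ at $y'$. These two quantities have no common zero on $V(\mathfrak a)$, so $By+\ell$ has no zero there. ■

## B Reduction of a Positive Matrix

We use Swan's theorem [18] that every finitely generated projective $R$-module is free.

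**Proof of Theorem 1.** Equivalence preserves $\nu$. It therefore suffices to show that a positive matrix $B$ of size $n\ge\nu(B)+\rho_d$ is equivalent to a positive matrix of size $n-1$. The assumption on $n$ reads

$$\rho(B)\ge\rho_d=2(d+1)\kappa+2d(\kappa+1)+d .$$

Take $E$ and $\Pi$ from Lemma 3 with $k=(d+1)\kappa$. Since $E$ has rank $k$, the matrix $E^*BE$ is positive, and its leading principal minors are invertible in $R'$. Gram-Schmidt orthogonalization over $R'$, followed by clearing denominators, gives $k$ vectors in $ER^k$ which are orthogonal for $B$ and have positive values. By Lemma 2 there are $x\in ER^k$ and a positive $e\in R$ such that

$$x^*Bx=e^2 .$$

Next apply Lemma 4 with $\mathfrak a=(e)$, $j=d-1$ and $\Phi(y')=y'^*\Pi^*B\Pi y'-1$. This is allowed because $\rho(\Pi^*B\Pi)\ge2d(\kappa+1)+d$. With $y=\Pi y'$, we obtain

$$y^*By=1+te,\qquad x^*By=0,$$

for some symmetric $t\in R$.

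Consider $\tilde B=B\oplus(-1)$ and the two vectors of $R^{n+1}$

$$v=(2y+tx,\ 2+te),\qquad v'=\tfrac t4\,(x,e)-\tfrac12\,(0,1).$$

We have

$$v^*\tilde Bv=4(1+te)+t^2e^2-(2+te)^2=0 .$$

The pairings of $v$ with $(x,e)$ and with $(0,1)$ are $-2e$ and $-(2+te)$, so $v^*\tilde Bv'=1$. The Gram matrix $G$ of $v,v'$ thus has determinant $-1$.

It follows that $R^{n+1}$ is the direct sum of $Rv+Rv'$ and its orthogonal complement. The complement is projective of rank $n-1$, hence free. So there is a matrix $A$, invertible over $R$, such that

$$A^*\tilde BA=Q\oplus G,$$

with $Q$ Hermitian of size $n-1$. At every point of $\mathbb T$, $\tilde B$ has signature $(n,1)$ and $G$ has signature $(1,1)$. Hence $Q$ is positive.

Finally, $u\mapsto A^*u$ identifies the linking forms of $\tilde B$ and $A^*\tilde BA$. The summands $(-1)$ and $G$ have zero cokernel. Therefore $B$ and $Q$ are equivalent. ■
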